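\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\pbb}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Intermittent Private Information Retrieval with Multiple Servers: Nearly Tight Download Bounds for Two Correlated Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In intermittent private information retrieval, a user repeatedly fetches one of $K$ messages from $N$ non-colluding replicated servers. The requests form a Markov chain, and only some of them have to stay private. Ye and El Rouayheb gave an achievable download cost by concatenating obfuscation with private retrieval. We consider their canonical case of a private request followed by a non-private one. For all $N,K\ge 2$ and every transition matrix, we determine the optimal cost within a factor $1+2/(N^2+N)$, and its excess over one message within a factor $(N^2+N+2)/(N^2-N+2)$. Our scheme uses dummy queries and is computed by a linear program of size $O(K^2)$. Our converse covers all schemes in the model, linear or not. We also find the exact cost for two messages, for chains with equal off-diagonal entries, and for random walks on sufficiently dense regular graphs. The excess cost of the best concatenation can exceed the optimum by an unbounded factor. For a longer sequence of requests, the same bounds hold at each individual time between the first and the second private request.
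\end{abstract}

\section{Introduction}

A user of a location-based service may want to hide a few of the places that he or she visits, and be indifferent about the others. Successive locations are correlated, so a query sent from a harmless place can betray an earlier sensitive one. Some protection is therefore needed even when privacy is switched off. This paper asks how much download that protection requires.

Private information retrieval (PIR) \cite{Chor} is a natural framework for the question. Sun and Jafar \cite{SJ} showed that hiding a request among $K$ messages from each of $N$ replicated servers has optimal cost
\[
C(N,K)=1+N^{-1}+\cdots+N^{-(K-1)}
\]
per message bit. Privacy that is switched on and off was first studied for a single server, under the name ON-OFF privacy \cite{NYE,YNE}. Latent-variable PIR \cite{LV} also protects a variable correlated with the request, but it uses one server, and its queries depend on that variable only through the request. Other relaxations of PIR permit some leakage \cite{Toledo,Lin,Qian}, or hide only prescribed sets of indices from each server \cite{NMU}.

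The closest work is that of Ye and El Rouayheb \cite{YE}, who formulated the multi-server problem as intermittent PIR. Their scheme obfuscates the current request into a random set $U$ that is independent of the private request, and then runs a PIR scheme on $U$, at cost $\Ex[C(N,|U|)]$. They give no converse, and we know of no later converse or better scheme for multiple servers.

Every scheme downloads at least one message, and ordinary PIR downloads less than $N/(N-1)$ messages. The informative quantity is thus the \emph{overhead}, which is the cost minus one. For two requests and $N\ge2$, we prove that the optimal overhead lies between
\[
\frac{N^2-N+2}{N^2+N+2}\cdot\frac{1-\Lambda_{1/N}}{N-1}
\qquad\text{and}\qquad
\frac{1-\Lambda_{1/N}}{N-1},
\]
where $\Lambda_{1/N}$ is the value of a small linear program built from the transition matrix. The ratio of the bounds is at most $2$, and it tends to $1$ as $N$ grows, uniformly in $K$ and in the matrix. Both bounds are attained for every $N$. For several families of matrices we find the cost exactly. One of them shows that the overhead of concatenation can be at least $(K-1)/N$ times the optimum.

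The gain comes from the fact that privacy is required at each server separately. The servers need not share an obfuscation set, and a server that takes no part in a retrieval can be sent a dummy query that corrects the distribution of what it sees. The retrieval patterns we use are variants of those in \cite{SRR,TSC}. Dummy queries \cite{Toledo} and non-uniform mixtures of retrieval patterns \cite{Lin,Qian} have been used before to reduce leakage about the request itself. Here they remove all leakage about a correlated request. The converse starts from the entropy inequality of \cite{SJ}. Its new ingredient is an inequality for polymatroids, which bounds the effect of deleting a random set of messages together with one more message chosen after that set is seen.

\emph{Organization:} Section~\ref{sec:model} recalls the model. Section~\ref{sec:two} states and proves the results for two requests. Section~\ref{sec:markov} treats longer sequences, and Section~\ref{sec:location} evaluates the bounds for some mobility models. Section~\ref{sec:conclusion} lists what remains open.

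\emph{Notation:} We write $[K]=\{1,\ldots,K\}$, $[0]=\emptyset$ and $y^+=\max\{y,0\}$. For $B\subseteq[K]$, we put $B^c=[K]\setminus B$ and shorten $B\setminus\{x\}$ to $B\setminus x$. For a vector $m$ indexed by $[K]$, we let $m(B)=\sum_{x\in B}m(x)$ and $|m|=m([K])$.

\section{Problem Formulation}
\label{sec:model}

We use the model of \cite{YE}, with $N\ge2$ and $K\ge2$ throughout. At each time $t=0,1,\ldots$, every server stores the same $K$ messages $W_1,\ldots,W_K$. They are independent uniform strings of $L$ bits, drawn afresh at each time and independently of the requests. The designer may choose $L$. The requests $X^{(0)},X^{(1)},\ldots$ form a Markov chain on $[K]$ with a known transition matrix $P(x|z)$, and $X^{(0)}$ has full support.

A public sequence $S^{(t)}\in\{0,1\}$ with $S^{(0)}=1$ marks the private requests. Let
\[
\mathcal P_t=\{j\le t:S^{(j)}=1\},\qquad \tau(t)=\max\mathcal P_t .
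\]
At time $t$ the user sends server $i$ a query $Q_i^{(t)}$ from a countable alphabet. The queries are generated from the requests and statuses so far, the earlier queries and private randomness. In particular, they are independent of the current messages. The answer $A_i^{(t)}$ is a binary string determined by the query and the messages. For each query the possible answers form a prefix-free set, as happens when the query fixes the answer length. That length may be zero.

\emph{Correctness} means that the user recovers $W_{X^{(t)}}$ with zero error. \emph{Privacy} means that
\begin{equation}
\label{eq:privacy}
I\big(X^{(\mathcal P_t)};Q_i^{(t)}\,\big|\,Q_i^{(0)},\ldots,Q_i^{(t-1)}\big)=0
\qquad\text{for all $i$ and $t$},
\end{equation}
where $X^{(\mathcal P_t)}=(X^{(j)}:j\in\mathcal P_t)$. The \emph{download cost} $\alpha^{(t)}$ is the expected total length of the answers at time $t$, divided by $L$.

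\section{Canonical Case: Two Requests}
\label{sec:two}

Let $S^{(1)}=0$, and write $Z=X^{(0)}$, $X=X^{(1)}$ and $Q_i=Q_i^{(1)}$. By the chain rule, \eqref{eq:privacy} implies
\begin{equation}
\label{eq:privacy-two}
I(Z;Q_i)=0,\qquad i\in[N].
\end{equation}
Conversely, \eqref{eq:privacy-two} suffices when a standard PIR scheme with independent randomness is used at time $0$. Let $\alpha^*(P)$ be the infimum of $\alpha^{(1)}$ over all $L$ and all correct schemes satisfying \eqref{eq:privacy-two}.

We first recall the earlier result. Let $\lambda_j=\lambda_j(P)$ be the sum, over $x$, of the $j$-th smallest of the numbers $P(x|1),\ldots,P(x|K)$. Thus
\[
\lambda_1=\sum_x\min_zP(x|z),\qquad \lambda_K=\sum_x\max_zP(x|z).
\]
By \cite[Theorem~1]{YE} and its proof, there is a random set $U$ that contains $X$, is independent of $Z$, and satisfies $\pbb{|U|\le j}\ge\min\{1,\lambda_j\}$ for all $j$. The cost $\Ex[C(N,|U|)]$ is then achievable.

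Let $\alpha_{\rm cat}(P)$ be the minimum of $\Ex[C(N,|U|)]$ over all $U$ that contain $X$ and are independent of $Z$. It satisfies
\begin{equation}
\label{eq:cat}
\frac{1-\lambda_1}{N}\le\alpha_{\rm cat}(P)-1\le(1-\lambda_1)\big(C(N,K)-1\big)\le\frac{1-\lambda_1}{N-1}.
\end{equation}
Indeed, $\pbb{U=\{x\}}\le P(x|z)$ for every $z$, so $\pbb{|U|=1}\le\lambda_1$, which gives the lower bound. For the upper bound, take $U=\{X\}$ with probability $\min_zP(X|z)/P(X|Z)$, and $U=[K]$ otherwise.

Concatenation is therefore governed by $\lambda_1$. The optimal cost is governed by a quantity that can be much larger. For $0<\delta<1$, define
\begin{equation}
\label{eq:Lambda}
\Lambda_\delta=\max_{m\in\mathbb R_{\ge0}^K}\Big\{|m|-\frac1\delta\max_z\sum_x\big(m(x)-P(x|z)\big)^+\Big\}.
\end{equation}
This is a linear program with $O(K^2)$ variables and constraints. It is a multi-column form of the variational formula for a tail average \cite{RU}. The next proposition is proved in the appendix.

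\begin{proposition}
\label{prop:dual}
We have
\begin{equation}
\label{eq:dual}
\Lambda_\delta=\min_{\pi,\varphi}\ \frac1\delta\sum_{z,x}\varphi(z,x)P(x|z),
\end{equation}
where $\pi$ is a probability distribution on $[K]$, $0\le\varphi(z,x)\le\pi(z)$, and $\sum_z\varphi(z,x)=\delta$ for every $x$. Moreover, $\lambda_1\le\Lambda_\delta\le1$, and $\Lambda_\delta=\lambda_1$ if $\delta\le1/K$. If $P(\sigma x|\sigma z)=P(x|z)$ for all $\sigma$ in a transitive group of permutations of $[K]$, then
\begin{equation}
\label{eq:transitive}
\Lambda_\delta=\frac{\lambda_1+\cdots+\lambda_j+(\delta K-j)\lambda_{j+1}}{\delta K},
\qquad j=\lfloor\delta K\rfloor .
\end{equation}
\end{proposition}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\rho_N=(N^2-N+2)/(N^2+N+2)$. For all $N,K\ge2$ and every transition matrix $P$,
\begin{equation}
\label{eq:main}
\rho_N\,\frac{1-\Lambda_{1/N}}{N-1}\ \le\ \alpha^*(P)-1\ \le\ \frac{1-\Lambda_{1/N}}{N-1}.
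\end{equation}
The upper bound is achievable by a linear scheme with $L=2(N-1)$. For every $N$, each of the two inequalities is an equality for some $K$ and some $P$ with $\Lambda_{1/N}<1$.
\end{theorem}

Since $\Lambda_{1/N}\ge0$, the two resulting bounds on $\alpha^*(P)$ itself differ by a factor of at most
\[
\frac{N}{N-1+\rho_N}=1+\frac{2}{N^2+N}.
\]

For several families the gap can be closed. Define
\begin{equation}
\label{eq:g}
g(\delta)=\min\left\{\frac{\delta}{1-\delta},\ \frac{N-1+2\delta}{N^2+1-2\delta}\right\},
\end{equation}
and let $\eta=\max_{z,z',B}\,[P(B|z)-P(B|z')]$ be the largest total variation distance between two rows $P(\cdot|z)$ and $P(\cdot|z')$.

\begin{theorem}
\label{thm:exact}
Let $N,K\ge2$.
\begin{enumerate}
\item[(a)] If $P$ has at most two distinct rows, in particular if $K=2$, then $\alpha^*(P)=1+\eta/N$.
\item[(b)] If $P(z|z)=p$ and $P(x|z)=(1-p)/(K-1)$ for all $x\ne z$, then
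\[
\alpha^*(P)=
\begin{cases}
1+\dfrac{Kp-1}{K-1}\big(C(N,K)-1\big), & p\ge1/K,\\[3mm]
1+(1-Kp)\min\left\{\dfrac1{K-1},\ \dfrac{K(N-1)+2}{K(N^2+1)-2}\right\}, & p\le1/K.
\end{cases}
\]
\item[(c)] Suppose that some distribution $\pi$ satisfies $\pi\{z:P(x|z)<\max_{z'}P(x|z')\}\le1/(N+2)$ for every $x$. Then $\alpha^*(P)=\lambda_K$.
\end{enumerate}
\end{theorem}

The minimum in (b) is $g(1/K)$, which is less than $1/N$ when $K\ge3$. By \eqref{eq:cat}, concatenation is therefore strictly suboptimal in (b) whenever $K\ge3$ and $p<1/K$. Its overhead is then at least $(K-1)/N$ times the optimum.

We also obtain that, for fixed $N$, the optimal overhead has the order of $\eta$, with constants that do not depend on $K$.

\begin{corollary}
\label{cor:tv}
For all $N,K\ge2$ and every $P$,
\[
\frac{\eta}{N}\le\alpha^*(P)-1\le\frac{N\eta}{N-1}.
\]
\end{corollary}

\subsubsection*{Example}
Let $N=2$ and $K=4$, and let $X$ be uniform on the three values other than $Z$. Here $\lambda_1=0$, so every concatenation costs at least $3/2$. Instead, let the user ask a uniformly chosen server for $W_X$. With probability $1/3$, the user also asks the other server for $W_Z$ and discards the reply. Whatever the value of $Z$, each server is asked for each message with probability $1/6$, and for nothing with probability $1/3$. The scheme is private and costs $4/3$, which is optimal by Theorem~\ref{thm:exact}(b).

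\subsection{Padded Retrieval Scheme}
\label{sec:scheme}

View each message as a vector in $\mathbb F_4^{N-1}$. A query is a tuple $q=(q_1,\ldots,q_K)$ of vectors in $\mathbb F_4^{N-1}$, and its \emph{support} is $\{y:q_y\ne0\}$. The answer is the symbol $\sum_y\langle q_y,W_y\rangle$. If the support is empty, this symbol is known to be zero and is not sent. Every other query costs $1/(N-1)$.

\emph{Retrieval:} Let $e_0=0$, and let $e_1,\ldots,e_{N-1}$ be the standard basis. Fix a vector $b\notin\{e_0,\ldots,e_{N-1}\}$, which exists because $4^{N-1}>N$. A \emph{pattern} for the request $x$ consists of a set $J\subseteq[K]\setminus x$ and a type, \emph{open} or \emph{closed}.

Given a pattern, draw a uniform invertible $(N-1)\times(N-1)$ matrix $G$ and independent uniform nonzero vectors $q_y$, $y\in J$. Form $N$ queries, indexed by $j=0,\ldots,N-1$. They share the components $q_y$ for $y\in J$ and vanish outside $J\cup\{x\}$. The $x$-component of query $j$ is $Ge_j$ in an open pattern and $G(e_j-b)$ in a closed pattern. Assign the queries to the servers by a uniform permutation.

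The answers to queries $j$ and $0$ differ by $\langle Ge_j,W_x\rangle$, so the user recovers $W_x$. An open pattern has one query with support $J$ and $N-1$ queries with support $J\cup\{x\}$. A closed pattern has $N$ queries with support $J\cup\{x\}$. Given the request, the pattern and the permutation, each single query is uniform among the tuples with its support. We call the open pattern with $J=\emptyset$ \emph{direct retrieval}.

A \emph{rule} specifies a distribution on patterns for each pair $(z,x)$. Under a rule, let $c_z(B)$ be the expected number of queries with support $B$, given $Z=z$. Put
\begin{equation}
\label{eq:D}
\bar c(B)=\max_zc_z(B),\qquad D=\frac1{N-1}\sum_{B\ne\emptyset}\bar c(B).
\end{equation}

\emph{Padding:} A rule need not be private. We make it private by replacing some empty queries with dummies.

\begin{lemma}
\label{lem:pad}
For every rule, there is a correct linear scheme with $L=2(N-1)$ that satisfies \eqref{eq:privacy-two} and costs at most $D$.
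\end{lemma}

\begin{proof}
If $D>N/(N-1)$, always use the closed pattern with $J=[K]\setminus X$. This is private and costs $N/(N-1)$.

Otherwise follow the rule, and let $Z=z$. If a query has empty support, replace it with probability $(\bar c(B)-c_z(B))/c_z(\emptyset)$ by a uniform query with support $B$, for each $B\ne\emptyset$. These probabilities sum to at most one, because
\[
\sum_{B\ne\emptyset}\big(\bar c(B)-c_z(B)\big)=(N-1)D-N+c_z(\emptyset)\le c_z(\emptyset).
\]
The same inequality shows that no replacement is needed when $c_z(\emptyset)=0$. The user discards the answer to a dummy and decodes as before.

Given $Z=z$, the query of each server now has support $B\ne\emptyset$ with probability $\bar c(B)/N$, and it is uniform given its support. This distribution does not depend on $z$, and the cost is $D$.
\end{proof}

\begin{remark}
\label{rem:cat}
Lemma~\ref{lem:pad} recovers every cost achievable by concatenation. Given $U$, use an open pattern in which each element of $U\setminus X$ joins $J$ independently with probability $1-1/N$. This is essentially the code of \cite{TSC} on $U$. The expected number of queries with support $B\subseteq U$ is $N^{1-|U|}(N-1)^{|B|}$, whether or not $X\in B$. Since $U$ is independent of $Z$, we get $D=\Ex[C(N,|U|)]$.
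\end{remark}

Now fix $m\in\mathbb R_{\ge0}^K$. Given $(z,x)$, use direct retrieval with probability $\min\{1,m(x)/P(x|z)\}$. Otherwise use the closed pattern with $J=[K]\setminus x$. Then $c_z(\{x\})\le(N-1)m(x)$ and $c_z([K])=N\sum_x(P(x|z)-m(x))^+$, and no other nonempty support occurs. By Lemma~\ref{lem:pad},
\begin{equation}
\label{eq:ach}
\alpha^*(P)\le|m|+\frac N{N-1}\max_z\sum_x\big(P(x|z)-m(x)\big)^+ .
\end{equation}
We have $\sum_x(P(x|z)-m(x))^+=1-|m|+\sum_x(m(x)-P(x|z))^+$. Hence the right-hand side of \eqref{eq:ach} equals
\[
1+\frac1{N-1}\Big(1-|m|+N\max_z\sum_x\big(m(x)-P(x|z)\big)^+\Big).
\]
Choosing $m$ optimal in \eqref{eq:Lambda} with $\delta=1/N$ proves the upper bound of Theorem~\ref{thm:main}. Choosing $m(x)=\max_zP(x|z)$ gives
\begin{equation}
\label{eq:lambdaK}
\alpha^*(P)\le\lambda_K .
\end{equation}

\subsection{Converse}
\label{sec:converse}

Fix any correct scheme that satisfies \eqref{eq:privacy-two}, and let $\alpha$ be its cost. Let $A_{i,q}$ be the answer of server $i$ to a fixed query $q$, viewed as a function of the messages. Define
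\[
h_{i,q}(B)=\frac1L\,H(A_{i,q}\mid W_{B^c}),\qquad f(B)=\sum_{i=1}^Nh_{i,Q_i}(B).
\]
For $x\notin B$, independence of the messages gives
\[
h_{i,q}(B\cup\{x\})-h_{i,q}(B)=1-\frac1L\,H(W_x\mid A_{i,q},W_{B^c\setminus x}).
\]
This increment is nonnegative and nonincreasing in $B$. Hence $h_{i,q}$ is a \emph{polymatroid}, that is, a nondecreasing submodular function that vanishes at $\emptyset$. The function $f$ is a random polymatroid, determined by the queries. Since the answers are prefix-free,
\begin{equation}
\label{eq:cost}
\alpha\ge\Ex f([K]).
\end{equation}

The first lemma is the basic step of the converse in \cite{SJ}, applied to each realization of the queries.

\begin{lemma}
\label{lem:step}
With probability one, $f(B)\ge1+f(B\setminus X)/N$ for every $B$ that contains $X$.
\end{lemma}

\begin{proof}
Fix values $(x,q_1,\ldots,q_N)$ of $(X,Q_1,\ldots,Q_N)$ that have positive probability, and write $A_i=A_{i,q_i}$. Everything the user knows before the answers arrive is independent of the messages. Correctness thus makes $W_x$ a function of $A_1,\ldots,A_N$. For $x\in B$ and each $j$,
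\begin{align*}
\sum_iH(A_i\mid W_{B^c})&\ge H(A_1,\ldots,A_N\mid W_{B^c})\\
&=L+H(A_1,\ldots,A_N\mid W_{B^c},W_x)\ \ge\ L+H(A_j\mid W_{B^c},W_x).
\end{align*}
Average over $j$ and divide by $L$.
\end{proof}

We will apply Lemma~\ref{lem:step} to the complement of a random set $E$ that is generated from $Z$. By privacy, $E$ is independent of each query. The request $X$, however, may depend on both $E$ and the query. The next lemma allows for the worst such dependence.

For a polymatroid $h$ on $[K]$, define
\[
u_h(x)=h([K])-h([K]\setminus x),\qquad a_h=\sum_xu_h(x),\qquad w_h=h([K])-a_h .
\]
These quantities are linear in $h$. They are nonnegative, by monotonicity and submodularity. Informally, $a_h$ measures the uncoded part of an answer, and $w_h$ measures the part that mixes several messages.

\begin{lemma}
\label{lem:poly}
Let $h$ be a polymatroid on $[K]$, and let $E$ be a random set with $\pbb{y\in E}=\delta$ for every $y$. Then
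\[
\Ex\max_{x\in[K]}\Big[h(E^c)-\frac1Nh(E^c\setminus x)\Big]\le(1-\delta)a_h+\Big(1-\frac{1-2\delta}N\Big)w_h .
\]
\end{lemma}

\begin{proof}
Let $h'(B)=h(B)-u_h(B)$. Adding $y$ to a set that does not contain it increases $h$ by at least $u_h(y)$, so $h'$ is a polymatroid. By construction,
\begin{equation}
\label{eq:tight}
h'([K]\setminus x)=h'([K])=w_h\qquad\text{for every }x .
\end{equation}
For every $x$,
\[
h(E^c)-\frac1Nh(E^c\setminus x)\le u_h(E^c)+w_h-\frac1Nh'(E^c\setminus x).
\]
Since $\Ex u_h(E^c)=(1-\delta)a_h$, it suffices to show that
\begin{equation}
\label{eq:key}
\Ex\min_xh'(E^c\setminus x)\ge(1-2\delta)w_h .
\end{equation}

Consider the greedy vectors \cite{Edmonds} of $h'$ and of its restriction to $[K]\setminus x$:
\[
v(y)=h'([y])-h'([y-1]),\qquad v_x(y)=h'([y]\setminus x)-h'([y-1]\setminus x)\quad(y\ne x).
\]
Submodularity gives $v_x(y)\ge v(y)\ge0$. By telescoping and \eqref{eq:tight}, both $\sum_yv(y)$ and $\sum_{y\ne x}v_x(y)$ equal $w_h$. Therefore
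\[
\sum_{y\ne x}\big(v_x(y)-v(y)\big)=v(x).
\]
Define
\[
\bar v(y)=v(y)+\sum_{x\ne y}\big(v_x(y)-v(y)\big).
\]
This single vector satisfies $\bar v(y)\ge v_x(y)$ for all $x\ne y$, and its total is $w_h+\sum_xv(x)=2w_h$.

Expand $h'(E^c\setminus x)$ by adding the elements in increasing order. By submodularity, the element $y$ contributes at least $v_x(y)$. Hence, for every $x$,
\[
h'(E^c\setminus x)\ge\sum_{y\in E^c\setminus x}v_x(y)=w_h-\sum_{y\in E\setminus x}v_x(y)\ge w_h-\bar v(E).
\]
The last expression does not depend on $x$, and $\Ex\bar v(E)=2\delta w_h$. This proves \eqref{eq:key}.
\end{proof}

\begin{lemma}
\label{lem:converse}
For every $0<\delta<1$, we have $\alpha^*(P)\ge1+(1-\Lambda_\delta)\,g(\delta)$.
\end{lemma}

\begin{proof}
Let $(\pi,\varphi)$ attain the minimum in \eqref{eq:dual}. Since $Z$ has full support, \eqref{eq:privacy-two} says that the law of $Q_i$ given $Z=z$ is the same for all $z\in[K]$. We may therefore draw $Z$ from $\pi$, keeping the conditional law of $(X,Q_1,\ldots,Q_N)$ given $Z$. This preserves correctness, privacy and the cost.

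Given $Z=z$, put each $x$ into $E$ with probability $\varphi(z,x)/\pi(z)$, using fresh randomness. Then $E$ is independent of each single $Q_i$, and
\[
\pbb{x\in E}=\delta\ \text{ for all }x,\qquad \beta:=\pbb{X\in E}=\delta\Lambda_\delta .
\]
Let $a=\Ex a_f$, $w=\Ex w_f$ and $r=a+w-1$. By \eqref{eq:cost}, $\alpha\ge1+r$. We derive two inequalities between $r$ and $w$.

First, we have
\[
\ind{X\notin E}\le f(E^c)-\frac1Nf(E^c\setminus X)\le\sum_i\max_x\Big[h_{i,Q_i}(E^c)-\frac1Nh_{i,Q_i}(E^c\setminus x)\Big].
\]
The left inequality is Lemma~\ref{lem:step} when $X\notin E$. When $X\in E$, the middle term is $(1-1/N)f(E^c)\ge0$. Take expectations, and apply Lemma~\ref{lem:poly} to the $i$-th summand conditionally on $Q_i$. This gives $1-\beta\le(1-\delta)a+(1-(1-2\delta)/N)w$. With $\kappa=(N+2)\delta-1$, it becomes
\begin{equation}
\label{eq:I}
(1-\delta)r+\frac{\kappa}{N}\,w\ge\delta-\beta .
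\end{equation}

Second, we claim that
\begin{equation}
\label{eq:pointwise}
f([K])-\frac{w_f+u_f(E)}N\ge1-\frac{\ind{X\in E}}N .
\end{equation}
If $X\notin E$, then $w_f+u_f(E)\le w_f+u_f([K]\setminus X)=f([K]\setminus X)$, and Lemma~\ref{lem:step} with $B=[K]$ applies. If $X\in E$, then \eqref{eq:pointwise} follows from $w_f+u_f(E)\le f([K])$ and $f([K])\ge1$.

Now $u_f$ is a sum of $N$ vectors, each independent of $E$, so $\Ex u_f(E)=\delta a$. Taking expectations in \eqref{eq:pointwise} and substituting $a=1+r-w$ gives
\begin{equation}
\label{eq:II}
(N-\delta)r-(1-\delta)w\ge\delta-\beta .
\end{equation}

Note that $\delta-\beta=\delta(1-\Lambda_\delta)\ge0$. If $\kappa\le0$, then \eqref{eq:I} gives $r\ge(1-\Lambda_\delta)\delta/(1-\delta)$. If $\kappa>0$, add $N(1-\delta)$ times \eqref{eq:I} to $\kappa$ times \eqref{eq:II}. The terms in $w$ cancel, and we obtain
\[
\delta(N^2+1-2\delta)\,r\ge(N-1+2\delta)\,\delta(1-\Lambda_\delta).
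\]
In both cases $r\ge(1-\Lambda_\delta)g(\delta)$.
\end{proof}

For some of the exact results we also need a bound along a chain of sets. It adapts the recursion of \cite{SJ}.

\begin{lemma}
\label{lem:chain}
For any sets $[K]=B_0\supseteq B_1\supseteq\cdots\supseteq B_k$ and any states $z_0,\ldots,z_k$,
\[
\alpha^*(P)\ge1+\sum_{j=1}^kN^{-j}\big[P(B_j|z_j)-P(B_j|z_{j-1})\big].
\]
In particular, taking $k=1$ gives $\alpha^*(P)\ge1+\eta/N$.
\end{lemma}

\begin{proof}
For $B'\subseteq B$ we have
\[
f(B)-\frac1Nf(B')\ge\ind{X\in B}-\frac1N\ind{X\in B'}.
\]
If $X\in B\setminus B'$, this follows from Lemma~\ref{lem:step} and $f(B')\le f(B\setminus X)$. If $X\in B'$, the left side is at least $(1-1/N)f(B)\ge1-1/N$. If $X\notin B$, the left side is nonnegative.

By privacy, $\Ex[f(B)\mid Z=z]=\Ex f(B)$ for all $z$ and $B$. With $B_{k+1}=\emptyset$, it follows that
\[
\Ex f(B_j)-\frac1N\Ex f(B_{j+1})\ge P(B_j|z_j)-\frac1NP(B_{j+1}|z_j),\qquad0\le j\le k .
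\]
Multiply by $N^{-j}$, sum over $j$, and use \eqref{eq:cost}.
\end{proof}

\subsection{Exact Costs and Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Lemma~\ref{lem:chain} gives the lower bound. For the upper bound, take a maximal coupling $(X',X'')$ of the two rows, independent of $Z$, so that $\pbb{X'\ne X''}=\eta$. Realize $X$ as the coordinate that belongs to the row of $Z$, and let $U=\{X',X''\}$. The user samples $U$ from its conditional law given $(Z,X)$. By Remark~\ref{rem:cat}, the cost $1+\eta/N$ is achievable.

(b) First let $p\ge1/K$ and $\gamma=(Kp-1)/(K-1)$. Then $P(x|z)=(1-\gamma)/K+\gamma\ind{x=z}$ and $\lambda_1=1-\gamma$, so \eqref{eq:cat} gives the upper bound. Apply Lemma~\ref{lem:chain} with $k=K-1$, $B_j=\{j+1,\ldots,K\}$ and $z_j=j+1$. Every bracket equals $\gamma$, which gives the matching lower bound.

Now let $p\le1/K$. Then $\Lambda_{1/K}=\lambda_1=Kp$, and Lemma~\ref{lem:converse} with $\delta=1/K$ gives the lower bound. Since $\lambda_K=1+(1-Kp)/(K-1)$, the first term of the minimum is achievable by \eqref{eq:lambdaK}.

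For the second term we use the following rule. Given $(z,x)$, use direct retrieval with probability $p/P(x|z)$. This adds $(N-1)p$ to the count of every singleton, for every $z$. The remaining event has probability $1-Kp$ given $Z=z$, and on it $X$ is uniform on $[K]\setminus z$. On that event, with $\Delta=K(N^2+1)-2$, use
\begin{itemize}
\item direct retrieval, with probability $p_1=2N(K-1)/\Delta$;
\item the open pattern with $J=\{z\}$, with probability $p_2=2N(N-1)/\Delta$;
\item the closed pattern with $J=\{y\}$, where $y$ is uniform on $[K]\setminus\{x,z\}$, with probability $p_3=(N-1)^2(K-2)/\Delta$.
\end{itemize}
These probabilities sum to one, and $p_3=0$ if $K=2$. Conditionally on the remaining event, the expected numbers of queries with each support are as follows, for distinct $x,y\ne z$:
\begin{align*}
\{x\}&:\ \frac{(N-1)p_1}{K-1}=\frac{2N(N-1)}\Delta, &
\{z\}&:\ p_2=\frac{2N(N-1)}\Delta,\\
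\{x,z\}&:\ \frac{(N-1)p_2}{K-1}=\frac{2N(N-1)^2}{(K-1)\Delta}, &
\{x,y\}&:\ \frac{2Np_3}{(K-1)(K-2)}=\frac{2N(N-1)^2}{(K-1)\Delta}.
\end{align*}
Thus $c_z$ does not depend on $z$, and no padding is needed. Direct retrieval costs $1$, and the other patterns cost $N/(N-1)$. The overhead is therefore
\[
(1-Kp)\,\frac{p_2+p_3}{N-1}=(1-Kp)\,\frac{K(N-1)+2}{\Delta}.
\]

(c) The upper bound is \eqref{eq:lambdaK}. Let $\delta=1/(N+2)$. Both terms in \eqref{eq:g} then equal $1/(N+1)$, so $g(\delta)=\delta/(1-\delta)$. For each $x$, set $\varphi(z,x)=\pi(z)$ at every $z$ that does not maximize $P(x|\cdot)$. By hypothesis, these values sum to at most $\delta$. Choose $\varphi(z,x)\in[0,\pi(z)]$ at the other states so that the total is $\delta$. With $\beta=\sum_{z,x}\varphi(z,x)P(x|z)$,
\[
1-\beta=\sum_{z,x}\big(\pi(z)-\varphi(z,x)\big)P(x|z)=(1-\delta)\lambda_K .
\]
Since $\Lambda_\delta\le\beta/\delta$, Lemma~\ref{lem:converse} gives $\alpha^*(P)\ge1+(\delta-\beta)/(1-\delta)=\lambda_K$.
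\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound was proved in Section~\ref{sec:scheme}. The lower bound is Lemma~\ref{lem:converse} with $\delta=1/N$, because
\[
g(1/N)=\frac{N^2-N+2}{N^3+N-2}=\frac{\rho_N}{N-1}.
\]
For sharpness, take $p=0$ in Theorem~\ref{thm:exact}(b). Then $\alpha^*(P)-1=g(1/K)$, $\lambda_1=0$, and $\lambda_j=K/(K-1)$ for $j\ge2$. If $K=N$, then $\Lambda_{1/N}=0$ and the lower bound is attained. If $K=N+2$, then \eqref{eq:transitive} gives $\Lambda_{1/N}=2/(N+1)$. The upper bound is then $1/(N+1)=g(1/K)$, so it is attained.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
The lower bound is in Lemma~\ref{lem:chain}. Taking $m=P(\cdot|1)$ in \eqref{eq:Lambda} gives $\Lambda_{1/N}\ge1-N\eta$, and the upper bound follows from \eqref{eq:main}.
\end{proof}

\section{General Case: Markov Chain}
\label{sec:markov}

Let $P^k$ be the $k$-step transition matrix. In \cite[Theorem~2]{YE}, the cost at time $t$ is expressed through posterior distributions that depend on all earlier obfuscation sets. The next theorem depends only on powers of $P$. Part (b) uses the classical stopping rule behind maximal couplings and strong stationary times \cite{Pitman,AD}. Strong stationary times were applied to perfect privacy for Markov sources in \cite{YLPE}.

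\begin{theorem}
\label{thm:markov}
Let $N,K\ge2$, and fix the sequence $S^{(t)}$.
\begin{enumerate}
\item[(a)] For each $t\ge1$ with $\tau(t)=0$, the infimum of $\alpha^{(t)}$ over all correct and private schemes is $\alpha^*(P^t)$. Theorems~\ref{thm:main} and~\ref{thm:exact} therefore apply to it, with $P^t$ in place of $P$.
\item[(b)] There is one correct and private scheme that has, at all times $t$,
\begin{equation}
\label{eq:markov}
\alpha^{(t)}=1+\big(1-\lambda_1(P^{t-\tau(t)})\big)\big(C(N,K)-1\big).
\end{equation}
\item[(c)] Consider the times $t\ge1$ with $\tau(t)=0$. The scheme in (b) is optimal at all of them if $K=2$, or if $P$ is as in Theorem~\ref{thm:exact}(b) with $p\ge1/K$. If $N\ge K$, its overhead at all of them is at most $1/\rho_N$ times the optimum, for every $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Summing \eqref{eq:privacy} over the times $0,\ldots,t$ gives $I(X^{(0)};Q_i^{(0)},\ldots,Q_i^{(t)})=0$. The queries at time $t$ thus form a two-request scheme for $P^t$, with the rest of the history serving as private randomness. Hence $\alpha^{(t)}\ge\alpha^*(P^t)$.

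Conversely, use any two-request scheme for $(X^{(0)},X^{(t)})$ at time $t$, and standard PIR with fresh randomness at all other times. A single server's PIR query is independent of all requests and of its queries at other times, so \eqref{eq:privacy} holds.

(b) At each private time $\tau$, use standard PIR and restart the following procedure. Write $Y_k=X^{(\tau+k)}$ and
\[
\mu_k(x)=\min_zP^k(x|z),\qquad(\mu_kP)(x)=\sum_y\mu_k(y)P(x|y),\qquad\nu_k=\mu_k-\mu_{k-1}P .
\]
Here $\mu_0=0$. Also $\nu_k\ge0$, because $P^k(x|z)=\sum_yP^{k-1}(y|z)P(x|y)\ge(\mu_{k-1}P)(x)$ for every $z$.

The user runs standard PIR before a switching step $T\ge1$, and direct retrieval from step $T$ on, always with fresh randomness. If no switch has occurred before step $k$, and $(Y_0,Y_k)=(z,x)$, the user switches with probability
\[
\frac{\nu_k(x)}{P^k(x|z)-(\mu_{k-1}P)(x)}\in[0,1],
\]
where $0/0=0$.

Condition on all requests and queries up to time $\tau$, with $Y_0=z$. We show by induction on $k\ge1$ that
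\begin{equation}
\label{eq:stop}
\pbb{T=k,\,Y_k=x}=\nu_k(x),\qquad\pbb{T\le k,\,Y_k=x}=\mu_k(x).
\end{equation}
The second identity is trivial for $k=0$. If it holds for $k-1$, the Markov property gives $\pbb{T<k,\,Y_k=x}=(\mu_{k-1}P)(x)$. The denominator of the switching probability is then $\pbb{T\ge k,\,Y_k=x}$, and both identities follow for $k$.

Let $\tau(t)=\tau$ and $n=t-\tau\ge1$. By \eqref{eq:stop}, $\pbb{T>n}=1-|\mu_n|$, and for $k\le n$,
\[
\pbb{T=k,\,Y_k=x_k,\ldots,Y_n=x_n}=\nu_k(x_k)\prod_{j=k+1}^nP(x_j|x_{j-1}).
\]
None of these probabilities depends on the conditioning. Before the switch, the queries of one server are independent with a fixed law. From the switch on, they are generated from $Y_T,\ldots,Y_n$ alone. Hence $(Q_i^{(\tau+1)},\ldots,Q_i^{(t)})$ is independent of the requests and queries up to time $\tau$, and \eqref{eq:privacy} follows by the chain rule. At private times, \eqref{eq:privacy} holds as in (a).

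Direct retrieval is used at time $t$ with probability $|\mu_n|=\lambda_1(P^n)$, which gives \eqref{eq:markov}. The formula also covers private times, since $\lambda_1(P^0)=0$.

(c) If $K=2$, then $1-\lambda_1=\eta$ for every transition matrix, and \eqref{eq:markov} matches Theorem~\ref{thm:exact}(a). The matrices of Theorem~\ref{thm:exact}(b) with $p\ge1/K$ are closed under taking powers, with $\gamma$ replaced by $\gamma^t$, and \eqref{eq:markov} matches their optimal cost. If $N\ge K$, then $\Lambda_{1/N}=\lambda_1$ by Proposition~\ref{prop:dual}. The last claim then follows from (a), \eqref{eq:main} and $C(N,K)-1\le1/(N-1)$.
\end{proof}

\section{Application to Location Privacy}
\label{sec:location}

As in \cite{YE}, let the request be the user's location, and let the servers be $N$ non-colluding providers of the same content. We consider one sensitive location followed by a non-sensitive one, under three mobility models.

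\subsubsection*{Translation-invariant motion}
For a random walk on a discrete torus, \eqref{eq:transitive} gives both bounds of Theorem~\ref{thm:main} in closed form. If $N$ divides $K$, then $\Lambda_{1/N}$ is the average of $\lambda_1,\ldots,\lambda_{K/N}$. So the optimal overhead is governed by the least likely $1/N$ fraction of the displacements. By \eqref{eq:cat}, the overhead of concatenation is governed by the single least likely displacement.

\subsubsection*{A few forbidden moves}
Let the user move to a uniform neighbor in a $d$-regular graph on $K$ locations, with $K(N+1)/(N+2)\le d<K$. Theorem~\ref{thm:exact}(c) with uniform $\pi$ gives $\alpha^*(P)=K/d$. Since $\lambda_1=0$, concatenation costs at least $1+1/N$, however few moves are forbidden.

\subsubsection*{Many weakly persistent attributes}
Let a location be described by $n$ bits, each of which flips independently with probability $(1-\varepsilon)/2$. Then $\lambda_1=(1-\varepsilon)^n$. The $\chi^2$-divergence of each row from the uniform distribution is $(1+\varepsilon^2)^n-1$. The Cauchy--Schwarz and triangle inequalities give $\eta\le\sqrt{(1+\varepsilon^2)^n-1}$.

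Fix $N$, take $\varepsilon=n^{-3/4}$, and let $n\to\infty$. Then $\eta\to0$ and $\lambda_1\to0$. By Corollary~\ref{cor:tv}, the optimal overhead tends to zero. By \eqref{eq:cat}, every concatenation has overhead at least $(1-o(1))/N$.

\section{Conclusion}
\label{sec:conclusion}

For two correlated requests and $N\ge2$ servers, we determined the optimal overhead of intermittent PIR within the factor $(N^2+N+2)/(N^2-N+2)$ for every transition matrix, and exactly for the families in Theorem~\ref{thm:exact}. The exact cost for a general matrix remains open. For longer sequences, our converse covers only the times before the second private request. We also do not know whether, for a general chain with $N<K$, one scheme can be nearly optimal at all those times at once.

\appendices
\section{Proof of Proposition~\ref{prop:dual}}

The constraint $m\ge0$ in \eqref{eq:Lambda} can be dropped, since raising a negative coordinate to zero increases the objective. Hence $\Lambda_\delta$ is the maximum of $|m|-y/\delta$ over real $m(x)$, real $y$ and nonnegative $s(z,x)$, subject to
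\[
m(x)-s(z,x)\le P(x|z)\quad\text{for all }z,x,\qquad\sum_xs(z,x)\le y\quad\text{for all }z .
\]
Attach nonnegative multipliers $\varphi(z,x)/\delta$ and $\pi(z)/\delta$ to these constraints. The variables $m(x)$, $y$ and $s(z,x)$ give, respectively, the dual constraints
\[
\sum_z\varphi(z,x)=\delta,\qquad\sum_z\pi(z)=1,\qquad\varphi(z,x)\le\pi(z).
\]
Both programs are feasible, so linear programming duality gives \eqref{eq:dual}, and both optima are attained.

The choice $m(x)=\min_zP(x|z)$ shows that $\Lambda_\delta\ge\lambda_1$. The choice $\varphi(z,x)=\delta\pi(z)$ shows that $\Lambda_\delta\le1$. If $\delta\le1/K$, take $\pi$ uniform, and for each $x$ put all the mass of $\varphi(\cdot,x)$ on one minimizer of $P(x|\cdot)$. This gives $\Lambda_\delta\le\lambda_1$.

Finally, suppose that $P$ is invariant under a transitive group. Averaging an optimal pair $(\pi,\varphi)$ over the group preserves feasibility and the objective value, and makes $\pi$ uniform. For uniform $\pi$, the minimization separates over $x$. It is solved by giving mass $1/K$ to each of the $j=\lfloor\delta K\rfloor$ smallest entries of $P(x|\cdot)$, and mass $\delta-j/K$ to the next one. Summing over $x$ gives \eqref{eq:transitive}.

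\end{document}
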